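# A Sharp Threshold and Lower Bounds for the Worst-Case Confounder in Exact Sensitivity Analysis of Chi-Squared Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an observational study with $N$ subjects and $J$ outcome levels, the exact sensitivity analysis of Chiu and Kang (2025) maximizes the p-value of the chi-squared test over as many as order $N^J$ candidate confounders. We study how far this search can be shortened. Suppose the table has fixed dimensions, its margins grow in proportion to $N$, and the sensitivity parameter $\Gamma>1$ is fixed. If $\Gamma\le 64$, then, barring ties, one explicit confounder attains the worst-case p-value exactly for all large $N$, unless that p-value is exponentially close to $0$ or $1$. If the treatment levels favored by the confounder hold between one third and two thirds of the subjects, this extends to all $\Gamma<\Gamma^*\approx101.95$. The constant $\Gamma^*$ is sharp: above it, for suitable margins, searching only confounders that are functions of the outcome has Type I error tending to one. The exception for extreme p-values is also necessary. For tables with $2J$ rows and suitable column totals, a candidate set that is exact for all row totals, all $\Gamma$ and all thresholds must keep all but a fraction $O(1/N)$ of the original candidates.

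## 1 Introduction

### 1.1 Motivation: Omnibus Tests and the Search for the Worst-Case Confounder

When the outcome of an observational study has unordered categories, the usual tests of no treatment effect are Pearson's chi-squared test and the $G^2$ test. A sensitivity analysis reports the largest p-value that an unmeasured confounder of strength $\Gamma$ could produce (Rosenbaum, 1987). Chiu and Kang (2025) showed how to compute this number exactly for an $I\times J$ table under an extension of the generic bias model of Rosenbaum (2006). For any test based on the cell counts, they reduce the problem to at most $N^J$ candidate confounders. For ordinal tests whose scores are ordered like the bias, they need only $N+1$ candidates, and only one if the outcome is binary.

The chi-squared test falls in the most expensive class. As a concrete example, one $3\times3$ table with $N=200$ in their Appendix G has 309,120 candidates, and its analysis took over two hours. They attribute the need for the full search to the fact that the statistic is not arrangement-increasing. It was not known whether the full search is necessary.

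The closest earlier results do not settle this question. Rosenbaum and Krieger (1990) introduced the reduction to binary confounders for two treatment groups, and their further reduction requires an arrangement-increasing statistic. Gastwirth, Krieger and Rosenbaum (2000) approximate the worst case for stratified sum statistics by maximizing a null expectation. That argument does not identify the exact maximizer. Zhang, Small and Heng (2024) give negative results for continuous doses, where the worst-case confounder need not be binary. Finally, Kairouz, Oh and Viswanath (2016, Theorem 12) solve an extremal problem in privacy that resembles our population problem. They show that a mechanism built on one split of the categories maximizes mutual information when the privacy parameter is below a level that depends on the distribution.

### 1.2 Our Contributions: A Sharp Threshold and Two Lower Bounds

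Our main contribution is to show when the search collapses and when it cannot. We call a candidate set *eventually exact* if, for all large $N$, it returns the worst-case p-value with no error, except when that p-value is exponentially close to $0$ or $1$. Let $\pi$ be the limiting fraction of subjects in the treatment levels favored by the confounder, and define $\Gamma^*\approx 101.95$ by
$$\sqrt{\Gamma^*}+1/\sqrt{\Gamma^*}=5+3\sqrt3 .$$

| Test and setting | Requirement | Number of candidates | Result |
|---|---|---|---|
| Pearson; $\Gamma\le64$, or $\Gamma<\Gamma^*$ with $\pi\in[\frac13,\frac23]$ | eventually exact | $1$, barring ties | Theorem 2 |
| $G^2$; $\Gamma\le21$ | eventually exact | at most $2^J-2$ | Theorem 2 |
| Any divergence statistic; any $\Gamma$ | eventually exact | at most $2^{J-1}N$ | Theorem 1 |
| Pearson; $\Gamma>\Gamma^*$, $J\ge3$ | Type I error control | $o\{(N/\log N)^{1/4}\}$ is too few | Theorem 3 |
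| Pearson or $G^2$; $I=2J$, one $\Gamma>1$ | exact at every threshold | at least order $N^{J-1}$ | Theorem 4 |
| Pearson or $G^2$; $I=2J$, all $\Gamma$ | exact at every threshold | almost all, so order $N^J$ | Theorem 4 |

*Table 1: Summary of results. The upper bounds assume fixed $I$, $J$ and $\Gamma>1$, with margins proportional to $N$. The lower bounds hold for suitable column totals and concern candidate sets that, like those of Chiu and Kang, are chosen without using the row totals.*

At a high level, the proof of the upper bounds has two parts: (a) an inequality for $2\times J$ population tables with bounded odds ratios, which produces $\Gamma^*$, and (b) a counting argument that compares the exact p-values of two confounders differing in one subject. Part (b) uses no normal approximation, which is why it gives equality of p-values.

## 2 Setup

### 2.1 Notation

Subject $s\in\{1,\dots,N\}$ has a treatment $Z_s\in\{1,\dots,I\}$, an outcome $r_s\in\{1,\dots,J\}$ and an unmeasured confounder $u_s\in[0,1]$, where $I,J\ge2$. The table $\mathbf N=(N_{ij})$ has positive row totals $N_{i\cdot}$ and column totals $N_{\cdot j}$. Let $E_{ij}=N_{i\cdot}N_{\cdot j}/N$. We work under Fisher's sharp null hypothesis, so the outcomes are fixed. We write $\|\cdot\|$ for the maximum norm.

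**Definition 1 (Divergence Statistic).** A divergence statistic has the form $T(\mathbf N)=\sum_{i,j}E_{ij}f(N_{ij}/E_{ij})$, where $f$ is continuous and strictly convex on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and $f(1)=0$.

Pearson's statistic has $f(x)=(x-1)^2$, and $G^2$ has $f(x)=2x\log x$.

### 2.2 Review: The Generic Bias Model and Its Candidate Set

Fix $\Gamma=e^\gamma>1$ and a nonconstant $\boldsymbol\delta\in\{0,1\}^I$. Put $Y_s=\delta_{Z_s}$ and $n=\sum_i\delta_iN_{i\cdot}$. Among assignments with the given row totals, the generic bias model sets
$$\mathbb P(\mathbf Z=\mathbf z)\ \propto\ \Gamma^{\sum_s u_s\delta_{z_s}}. \tag{1}$$
Chiu and Kang (2025, Theorem 1) prove that the maximum of $\mathbb P(T\ge c)$ over $\mathbf u\in[0,1]^N$ is attained at a binary $\mathbf u$. They also prove that a binary $\mathbf u$ matters only through the counts $k_j=\#\{s:r_s=j,\ u_s=1\}$. Their candidate set is therefore the box $\mathcal K=\prod_j\{0,\dots,N_{\cdot j}\}$. For $\mathbf k\in\mathcal K$ and $\mathcal L\subseteq\mathcal K$, write
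$$\alpha(\mathbf k,c)=\mathbb P_{\mathbf k}(T\ge c),\qquad \bar p_{\mathcal L}(c)=\max_{\mathbf k\in\mathcal L}\alpha(\mathbf k,c),\qquad \bar p(c)=\bar p_{\mathcal K}(c).$$
The worst-case p-value is $\bar p(T_{\rm obs})$.

Two subsets of the box matter below. For a nonempty proper subset $S$ of the outcome levels, the *vertex* $\mathbf k^S$ corresponds to $u_s=\mathbb 1\{r_s\in S\}$. Let $\mathcal V$ be the set of these $2^J-2$ vertices. The *edge set* $\mathcal E$ consists of all $\mathbf k$ with $0<k_j<N_{\cdot j}$ for at most one $j$. It has at most $2^{J-1}N$ elements.

### 2.3 Large Tables and the Population Problem

**Assumption 1 (Proportional Margins).** The quantities $I,J,\boldsymbol\delta,\Gamma$ and $f$ are fixed. As $N\to\infty$, $N_{i\cdot}/N\to\rho_i>0$ and $N_{\cdot j}/N\to\omega_j>0$.

**Definition 2 (Eventually Exact Candidate Set).** Candidate sets $\mathcal L=\mathcal L_N$ are eventually exact if there are $\eta>0$ and $N_0$ with the following property. For all $N\ge N_0$ and all $c$, we have $\bar p_{\mathcal L}(c)=\bar p(c)$, unless both numbers are at most $e^{-\eta N}$ or both are at least $1-e^{-\eta N}$.

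At any fixed significance level and for large $N$, such a set makes the same decision as the full search on every possible table. A superset of an eventually exact set is eventually exact.

Put $\pi=\sum_i\delta_i\rho_i$ and $\omega(S)=\sum_{j\in S}\omega_j$. A population confounder is a vector $\boldsymbol\kappa\in[0,1]^J$, the analogue of $\boldsymbol\kappa(\mathbf k)=(k_j/N_{\cdot j})_j$. Let $\mu=\sum_j\omega_j\kappa_j$, and define $q_0<q_1$ and $p_j$ by
$$\operatorname{logit}q_1-\operatorname{logit}q_0=\gamma,\qquad \mu q_1+(1-\mu)q_0=\pi,\qquad p_j=\kappa_jq_1+(1-\kappa_j)q_0 .$$
In words, $p_j$ is the limiting fraction of column $j$ that lies in the rows with $\delta_i=1$. The limiting table $\mathbf m(\boldsymbol\kappa)$ has entries $\rho_i\omega_jp_j/\pi$ if $\delta_i=1$ and $\rho_i\omega_j(1-p_j)/(1-\pi)$ if $\delta_i=0$. The limit of $T/N$ is
$$D(\boldsymbol\kappa)=\sum_j\omega_j\,g(p_j),\qquad g(p)=\pi f\Big(\frac p\pi\Big)+(1-\pi)f\Big(\frac{1-p}{1-\pi}\Big).$$
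Let $D^*$ be the maximum of $D$, and let $\mathcal M$ be the set of its maximizers.

## 3 Reducing the Candidate Set

### 3.1 Divergence Statistics

Let $\mathcal F$ be the set of $\mathbf k\in\mathcal K$ for which some $\boldsymbol\kappa^*\in\mathcal M$ satisfies $k_j=\kappa_j^*N_{\cdot j}$ at every $j$ with $\kappa_j^*\in\{0,1\}$.

**Theorem 1 (Worst-Case Confounder for Divergence Statistics).** *Under Assumption 1, for any divergence statistic, $\mathcal F$ is eventually exact and $\mathcal F\subseteq\mathcal E$. In particular, $\mathcal E$ is eventually exact.*

See Appendix C for the proof. The law of large numbers places the finite-sample maximizer near $\mathcal M$. Theorem 1 says more: in each column where the population maximizer equals $0$ or $1$, not one subject departs from that value.

### 3.2 The Chi-Squared and $G^2$ Statistics

Theorem 1 allows one outcome level to contain both values of the confounder. The next result rules this out over a wide range of $\Gamma$.

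**Theorem 2 (Worst-Case Confounder for the Chi-Squared and $G^2$ Statistics).** *Suppose Assumption 1 holds.*

*(i) Let $T$ be Pearson's statistic. Suppose that $\Gamma\le64$, or that $\Gamma<\Gamma^*$ and $1/3\le\pi\le2/3$. Put*
$$\mu_*=\frac{\Gamma\pi+1-\pi}{\Gamma+1}.$$
*The vertices $\mathbf k^S$ for which $S$ minimizes $|\operatorname{logit}\omega(S)-\operatorname{logit}\mu_*|$ form an eventually exact set.*

*(ii) Let $T$ be the $G^2$ statistic. If $\Gamma\le21$, then $\mathcal V$ is eventually exact.*

Appendix B identifies $\mathcal M$, and Theorem 2 then follows from Theorem 1. When the minimizing $S$ is unique, Pearson's test needs one candidate. For large $N$, that $S$ can be found from the sample proportions.

To illustrate the rule, the table mentioned in Section 1.1 has row and column totals $(69,63,68)$, with $\boldsymbol\delta=(0,1,1)$ and $\gamma=1$. The sample proportions give $\pi=0.655$ and $\mu_*\approx0.572$. The rule selects $S=\{2,3\}$, that is, $\mathbf k=(0,63,68)$. We do not have a usable value of $N_0$, so the theorem does not certify this choice at $N=200$.

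## 4 Lower Bounds

### 4.1 Sharpness of the Threshold

**Theorem 3 (Failure of Short Candidate Sets Above $\Gamma^*$).** *Let $T$ be Pearson's statistic, and fix $I\ge2$, $J\ge3$, a nonconstant $\boldsymbol\delta$ and $\Gamma>\Gamma^*$. There is a positive probability vector $\boldsymbol\omega$, equal to $(\frac13,\frac13,\frac13)$ if $J=3$, such that the following hold whenever $N_{\cdot j}/N\to\omega_j$.*

*(i) Under Assumption 1 with $\pi=1/2$, there are thresholds $c_N$ with $\bar p(c_N)\to1$ and $\bar p_{\mathcal V}(c_N)\to0$.*

*(ii) If $|\mathcal L_N|=o\{(N/\log N)^{1/4}\}$, there are row totals and thresholds $c_N$ with $\bar p(c_N)\to1$ and $\bar p_{\mathcal L_N}(c_N)\to0$. For large $N$, these row totals satisfy $N_{i\cdot}\ge N/(4I)$ and $1/3\le n/N\le2/3$.*

The proof is in Appendix D.1. In both parts, some confounder allowed by the model makes $T\ge c_N$ with probability tending to one, and the shortened search then reports a p-value tending to zero. Its Type I error thus tends to one at every fixed level.

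The restriction on $\pi$ in Theorem 2(i) cannot be dropped. Take $\boldsymbol\omega=(0.49,0.49,0.02)$, $\pi=0.886$ and $\Gamma=90$. The choice $p_1=30/31$ and $p_3=1/4$ forces $p_2\approx0.8302$ and gives $D>0.1275$. By formula (3) in Appendix B, every vertex has $D<0.1271$. So the best constant that can replace $64$ for all margins lies between $64$ and $90$.

### 4.2 Exactness at Every Threshold

The set $\mathcal K$ is exact for all row totals, all $\Gamma$ and all $c$. If that guarantee is kept, almost none of $\mathcal K$ can be discarded, even for the two standard tests.

**Theorem 4 (Optimality of the Full Candidate Set).** *Fix $J\ge2$ and $I=2J$, and let $\boldsymbol\delta$ have $J$ ones. Let $T$ be Pearson's statistic or $G^2$. Suppose the column totals are distinct and the largest is less than twice the smallest.*

*(i) If $\bar p_{\mathcal L}(c)=\bar p(c)$ for all row totals, all $\Gamma>1$ and all $c$, then $|\mathcal L|\ge\{1-O(1/N)\}|\mathcal K|$, where the constant depends only on $J$.*

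*(ii) Fix $\Gamma>1$. If $\bar p_{\mathcal L}(c)=\bar p(c)$ for all row totals and all $c$, then $|\mathcal L|\ge C^{-1}N^{J-1}$ for large $N$, where $C$ depends only on $J$ and $\Gamma$.*

The proof is in Appendix D.2. Part (ii) shows that the exception in Definition 2 cannot be removed from Theorems 1 and 2, however close $\Gamma$ is to one.

## 5 Discussion and Summary

The $N^J$ candidate set is asymptotically optimal, including its leading constant, for the guarantee that Chiu and Kang prove. In large tables with proportional margins, nearly all of it is needed only for p-values exponentially close to $0$ or $1$. Outside that range, and for $\Gamma\le64$, the worst-case confounder for Pearson's test is the indicator of an explicit set of outcome levels.

Three questions remain open. The first is to find a value of $N_0$ small enough for routine use; our upper bounds also do not cover sparse tables or $\Gamma\to1$. The second is to determine the best constant between $64$ and $90$ for arbitrary margins. The third is to close the gap between the bounds of Theorems 1 and 3 above $\Gamma^*$.

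# Supplementary Material

## Appendix A. Concentration of the Table

Let $\mathbf m^N$ denote the map $\mathbf m$ computed from the sample proportions.

**Lemma 1.** *For all $\mathbf k$ and $\varepsilon>0$,*
$$\mathbb P_{\mathbf k}\{\|\mathbf N/N-\mathbf m^N(\boldsymbol\kappa(\mathbf k))\|>\varepsilon\}\le2IJ(N+1)^Ie^{-2N\varepsilon^2}.$$

*Proof.* Compute $q_0,q_1$ from the sample proportions. Assign subjects independently, giving level $i$ probability $q_{u_s}N_{i\cdot}/n$ if $\delta_i=1$ and $(1-q_{u_s})N_{i\cdot}/(N-n)$ if $\delta_i=0$. The expected table is $N\mathbf m^N$, and conditioning on the row totals gives (1).

A sum of independent Bernoulli variables with an integer mean has that mean as a mode (Darroch, 1964). Hence $\sum_sY_s=n$ with probability at least $1/(N+1)$. On this event, the row totals within each of the two groups are multinomial with integer means, and these means are again modes. So the conditioning event has probability at least $(N+1)^{-I}$. Now apply Hoeffding's (1963) inequality to each cell. ∎

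Under Assumption 1, $\mathbf m^N\to\mathbf m$ uniformly. Hence, for each $\varepsilon>0$, there is $\eta(\varepsilon)>0$ such that for large $N$ and all $\mathbf k$,
$$\mathbb P_{\mathbf k}\{\|\mathbf N/N-\mathbf m(\boldsymbol\kappa(\mathbf k))\|>\varepsilon\}\le e^{-N\varepsilon^2},\qquad \mathbb P_{\mathbf k}\{|T/N-D(\boldsymbol\kappa(\mathbf k))|>\varepsilon\}\le e^{-\eta(\varepsilon)N}. \tag{2}$$

## Appendix B. Solving the Population Problem

### B.1 At Most One Fractional Coordinate

**Lemma 2.** *Every $\boldsymbol\kappa\in\mathcal M$ has a coordinate equal to $1$, a coordinate equal to $0$, and at most one coordinate in $(0,1)$.*

*Proof.* As $\boldsymbol\kappa$ varies, $\mathbf p$ ranges over all vectors in $(0,1)^J$ with $\sum_j\omega_jp_j=\pi$ whose logits differ by at most $\gamma$. The function $\sum_j\omega_jg(p_j)$ is strictly convex, so it has no maximum in the relative interior of this set. At a maximum, two logits therefore differ by exactly $\gamma$. This gives coordinates $1$ and $0$.

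If two coordinates were fractional, we could move them in either direction while keeping $\mu$ fixed. Then $q_0,q_1$ stay fixed and $\mathbf p$ moves along a line, contradicting strict convexity. ∎

When a maximizer has a fractional coordinate $\kappa_j$, let $a,b,d>0$ be the total $\boldsymbol\omega$-weights of its coordinates equal to $1$, $\kappa_j$ and $0$. Thus $\mu=a+b\kappa_j$.

### B.2 Proof of Theorem 2(i)

**Step 1. The value of a vertex.** Put $\theta(\mu)=\frac12\operatorname{logit}\mu$, so that $\tanh\theta(\mu)=2\mu-1$, and put $\xi=\theta(\pi)$. Let $\varphi\in(0,1)$ be the correlation in the $2\times2$ probability table with margins $\mu,\pi$ and odds ratio $\Gamma$. After division by $\{\pi(1-\pi)\mu(1-\mu)\}^{1/2}$, its diagonal cells are $e^{\pm(\xi+\theta)}+\varphi$ and its other cells are $e^{\pm(\xi-\theta)}-\varphi$. With $\varphi=e^{-\tau}$, this gives
$$\Gamma=\frac{\cosh\tau+\cosh(\xi+\theta)}{\cosh\tau-\cosh(\xi-\theta)}.$$
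Solving for $\tau$,
$$\cosh\tau(\theta)=\coth(\gamma/2)\cosh\xi\cosh\theta-\sinh\xi\sinh\theta=R\cosh(\theta-\theta_*), \tag{3}$$
where $R\cosh\theta_*=\coth(\gamma/2)\cosh\xi$ and $R\sinh\theta_*=\sinh\xi$. It follows that $R>1$ and $\tanh\theta_*=(2\pi-1)\tanh(\gamma/2)$, so $\theta_*=\theta(\mu_*)$.

Put $\sigma=1/\cosh(\gamma/2)$. Eliminating $\xi$ gives $R^{-2}=1-\sigma^2\cosh^2\theta_*$, that is,
$$\tanh\tau(\theta_*)=\sigma\cosh\theta_*. \tag{4}$$
For Pearson's statistic,
$$D(\boldsymbol\kappa)=\frac{\sum_l\omega_l(p_l-\pi)^2}{\pi(1-\pi)}=e^{-2\tau(\theta(\mu))}\,\frac{\sum_l\omega_l(\kappa_l-\mu)^2}{\mu(1-\mu)}. \tag{5}$$
The indicator of $S$ thus has value $e^{-2\tau(\theta_S)}$, where $\theta_S=\theta(\omega(S))$. This value is strictly decreasing in $|\theta_S-\theta_*|$, so the best vertices are those named in the theorem.

It remains to show that no maximizer has a fractional coordinate. Suppose that one does.

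**Step 2. The cost of a fractional coordinate.** Put $\theta_0=\theta(\mu)$, $x=\theta_0-\theta(a)>0$ and $y=\theta(a+b)-\theta_0>0$. By (5), $D^*=(1-\ell)e^{-2\tau(\theta_0)}$, where
$$\ell=\frac{b\kappa_j(1-\kappa_j)}{\mu(1-\mu)}=\frac{(\mu-a)(a+b-\mu)}{b\,\mu(1-\mu)}=\frac{2\sinh x\sinh y}{\sinh(x+y)}=\frac{2}{\coth x+\coth y}. \tag{6}$$
Put $w=\theta_0-\theta_*$, and define $h>|w|$ by $D^*=e^{-2\tau(\theta_*+h)}$. No vertex has a value above $D^*$, so
$$|\theta_S-\theta_*|\ge h\quad\text{for every nonempty proper }S. \tag{7}$$
In particular, $x\ge h+w$ and $y\ge h-w$. Since (6) increases in $x$ and $y$,
$$\ell\ge\frac{\cosh^2h-\cosh^2w}{\sinh h\cosh h}.$$

**Step 3. Reduction to $w=0$.** Let $z_0=e^{-h}\cosh h\in(\frac12,1)$. For $1\le z\le\cosh^2h$, define
$$F(z)=\log\frac{z-z_0}{\sinh h\cosh h}-2\operatorname{arccosh}(R\sqrt z).$$
Step 2 says that $F(\cosh^2w)\ge\log D^*=F(\cosh^2h)$. The derivative
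$$F'(z)=\frac1{z-z_0}-\frac1{\sqrt{z(z-R^{-2})}}$$
has the sign of $(2z_0-R^{-2})z-z_0^2$, which is strictly increasing in $z$. So each interior value of $F$ is strictly below the larger of its two endpoint values. Therefore $F(1)\ge F(\cosh^2h)$. With $t=\tanh h$, this reads
$$(1-t)\,e^{-2\tau(\theta_*)}\ \ge\ e^{-2\tau(\theta_*+h)}. \tag{8}$$

Write $1-t=e^{-2L}$. Then (8) says $\tau(\theta_*+h)\ge\tau(\theta_*)+L$. By (3) and (4), this is equivalent to $\cosh h\ge\cosh L+\sigma\cosh\theta_*\sinh L$. Multiplying by $2\sqrt{1-t}$ gives $2/\sqrt{1+t}\ge2-t+t\sigma\cosh\theta_*$. Thus (8) is equivalent to
$$\sigma\cosh\theta_*\le H(t):=1-\frac{2}{\nu(\nu+1)},\qquad \nu=\sqrt{1+t}, \tag{9}$$
and strict inequalities correspond.

The function $H$ is increasing and $H(1/3)=3\sqrt3-5$. Moreover, $\Gamma<\Gamma^*$ if and only if $\sigma>3\sqrt3-5$, and $\Gamma\le64$ if and only if $\sigma\ge16/65$. Under either hypothesis of the theorem, (9) therefore forces $t>1/3$.

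**Step 4. The case $h>|\theta_*|$.** Taking complements shows that the numbers $\theta_S$ are symmetric about zero. By (7), they avoid $(-h',h')$, where $h'=h+|\theta_*|$. Put $\mu_-=(1-\tanh h')/2$, which is below $1/3$ because $t>1/3$. The interval $(\mu_-,1-\mu_-)$ contains $\mu$ and contains no $\omega(S)$.

Since $a<\mu<1-d$, we get $a\le\mu_-$ and $d\le\mu_-$. Then $b>1/3>\mu_-$, and so $b\ge1-\mu_-$. It follows that $a+d<\mu<b$.

We can now keep $\mu$ fixed in two other ways. We may set all coordinates other than $j$ to $0$ and the $j$th to $\mu/b$. We may also set them all to $1$ and the $j$th to $(\mu-a-d)/b$. The value $\kappa_j=(\mu-a)/b$ lies strictly between these two feasible values. So one of them makes the first expression in (6) strictly smaller, contradicting maximality.

**Step 5. The case $h\le|\theta_*|$.** If $1/3\le\pi\le2/3$, then $t\le\tanh|\theta_*|\le|2\pi-1|\le1/3$, a contradiction.

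Otherwise $\Gamma\le64$. Since $\cosh\theta_*\ge\cosh h=\{\nu\sqrt{2-\nu^2}\}^{-1}$, inequality (9) gives
$$\sigma\le\Big(\nu-\frac2{\nu+1}\Big)\sqrt{2-\nu^2}\le\frac{113\nu-112}{81}\cdot\frac{26-17\nu}{7}\le\frac{1034^2}{4\cdot113\cdot17\cdot567}<\frac{16}{65}.$$
Here $1<\nu<\sqrt2$. The bounds on the two factors reduce to $(4\nu-5)^2\ge0$ and $(13\nu-17)^2\ge0$, and the next step is the arithmetic–geometric mean inequality. This contradicts $\Gamma\le64$. ∎

### B.3 Proof of Theorem 2(ii)

For $G^2$ we have $g'(p)=2(\operatorname{logit}p-\operatorname{logit}\pi)$. Suppose a maximizer has a fractional coordinate $\kappa_j$. Vary that coordinate, and use $\lambda=\operatorname{logit}q_0$ as the parameter. Then $p_j=(\pi-aq_1-dq_0)/b$ is strictly decreasing in $\lambda$. With $v_0=q_0(1-q_0)$, $v_1=q_1(1-q_1)$ and $\vartheta=av_1/(av_1+dv_0)$,
$$\frac{\mathrm dD}{\mathrm d\lambda}=2(av_1+dv_0)\,(\lambda+\gamma\vartheta-\operatorname{logit}p_j).$$
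Also $\mathrm d\vartheta/\mathrm d\lambda=-2\vartheta(1-\vartheta)(q_1-q_0)\ge-\frac12\tanh(\gamma/4)$.

If $\Gamma\le21$, then $\gamma\tanh(\gamma/4)<2$, so the last factor in the derivative is strictly increasing. Every critical point is then a strict local minimum, a contradiction. Hence $\mathcal F\subseteq\mathcal V$. ∎

## Appendix C. From the Population Problem to Exact P-Values

### C.1 A Coupling by One Exchange

The existence of the coupling below is an instance of stochastic covering (Feder and Mihail, 1992; Pemantle and Peres, 2014). We also need a lower bound on its transition probabilities.

**Lemma 3.** *Let $\mathbf u$ be binary and nonzero, with $u_s=0$. Let $\mathbf Z^0$ and $\mathbf Z^1$ follow (1) conditionally on $Y_s=0$ and $Y_s=1$. They can be coupled so that $\mathbf Z^1$ arises from $\mathbf Z^0$ by exchanging the treatments of $s$ and one other subject.*

*Given $\mathbf Z^0$, each subject with $(u,Y)=(0,1)$ is that other subject with probability at least $V(N-n)/(\Gamma nN^2)$. Here $V$ is the number of subjects with $(u,Y)=(1,0)$ in $\mathbf Z^0$.*

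*Proof.* Among the subjects other than $s$, let $n_0$ have $u=0$ and $n_1$ have $u=1$. Let $W^y$ count those with $(u,Y)=(0,1)$ under $\mathbf Z^y$. Its law is
$$P^y(x)\propto\binom{n_0}{x}\binom{n_1}{n-y-x}\Gamma^{-x}.$$
The ratio $P^1(x)/P^0(x)$ is proportional to the decreasing function $\phi(x)=(n-x)/(n_1-n+x+1)$. The ratio $P^1(x-1)/P^0(x)$ is proportional to the increasing function $x/(n_0-x+1)$. So the quantile coupling has $W^1\in\{W^0-1,W^0\}$.

Draw $\mathbf Z^0$, and then draw $W^1$ given $W^0$. Choose the partner of $s$ uniformly among subjects with $(u,Y)=(0,1)$ if $W^1=W^0-1$, and among those with $(u,Y)=(1,1)$ otherwise. Given $W^y$, the assignment $\mathbf Z^y$ is uniform, so the exchange produces the correct law.

Write $W=W^0$, and take $x$ in its support. The support of $W^1$ extends beyond that of $W$ only at the lower end. Hence
$$\mathbb P(W=x,\ W^1=x-1)=\mathbb P(W^1<x)-\mathbb P(W<x)\ge\frac{\operatorname{Cov}(\phi(W),\mathbb 1\{W<x\})}{\mathbb E\phi(W)}.$$
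Let $e_n$ be the $n$th elementary symmetric polynomial in the $N-1$ weights $\Gamma^{u_{s'}}\ge1$, $s'\ne s$. Then $ne_n\ge(N-n)e_{n-1}$, and so $\mathbb E\phi(W)\le\Gamma e_{n-1}/e_n\le\Gamma n/(N-n)$.

To bound the covariance, put $A(x)=\Gamma x(n_1-n+x)$ and $B(x)=(n_0-x)(n-x)$. We have $P^0(x)A(x)=P^0(x-1)B(x-1)$. Telescoping gives $\mathbb E(B-A)(W)=0$ and
$$\operatorname{Cov}\big((B-A)(W),\mathbb 1\{W<x\}\big)=P^0(x)A(x).$$
On the support, each unit step lowers $B-A$ by at most $\Gamma N$ and lowers $\phi$ by at least $1/N$. So $\phi-(B-A)/(\Gamma N^2)$ is nonincreasing, and its covariance with $\mathbb 1\{W<x\}$ is nonnegative. Combining these bounds,
$$\mathbb P(W^1=x-1\mid W=x)\ge\frac{x(n_1-n+x)(N-n)}{\Gamma nN^2}.$$
Finally, $V=n_1-n+x$, and the partner is uniform among $x$ subjects. ∎

### C.2 Changing the Confounder of One Subject

**Lemma 4.** *Suppose Assumption 1 holds, and let $\boldsymbol\kappa^*\in\mathcal M$. There are $\varepsilon_0,C_1>0$ with the following property. For each $\zeta\in(0,\varepsilon_0]$ and all large $N$, if $\|\boldsymbol\kappa(\mathbf k)-\boldsymbol\kappa^*\|\le\zeta$ and $|c/N-D^*|\le\zeta$, then:*

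*(a) $\alpha(\mathbf k,c)\ge e^{-C_1\zeta N}$;*

*(b) if $\kappa_j^*=1$ and $k_j<N_{\cdot j}$, raising $k_j$ by one strictly increases $\alpha(\mathbf k,c)$;*

*(c) if $\kappa_j^*=0$ and $k_j>0$, lowering $k_j$ by one strictly increases $\alpha(\mathbf k,c)$.*

*Proof.* Replacing $(\mathbf u,\boldsymbol\delta)$ by $(\mathbf 1-\mathbf u,\mathbf 1-\boldsymbol\delta)$ leaves (1) unchanged, so (c) follows from (b). Fix $j$ with $\kappa_j^*=1$, which exists by Lemma 2. Write $P(\mathbf t)=\mathbb P_{\mathbf k}(\mathbf N=\mathbf t)$ and $\mathbf m^*=\mathbf m(\boldsymbol\kappa^*)$. Let $\mathcal B_\varepsilon$ be the set of tables with the given margins and $\|\mathbf t/N-\mathbf m^*\|\le\varepsilon$. Throughout, $\zeta\le\varepsilon\le\min_{i,l}m^*_{il}/6$ and $N$ is large.

**Step 1. Flat and steep moves.** We use the basic moves on tables (Diaconis and Sturmfels, 1998). A move $\mathbf b$ adds one to cells $(i,j)$ and $(i',l)$ and subtracts one from cells $(i',j)$ and $(i,l)$, where $\delta_i=1$, $\delta_{i'}=0$ and $l\ne j$. Call it *flat* if $\kappa_l^*=1$ and *steep* otherwise.

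Uniformly over $\mathbf t\in\mathcal B_{3\varepsilon}$, as $N\to\infty$ and then $\varepsilon\to0$,
$$T(\mathbf t+\mathbf b)-T(\mathbf t)\to g'(p_j^*)-g'(p_l^*).$$
The limit is zero for flat moves. For steep moves it is at least $2\Delta$, for some $\Delta>0$.

Counting the exchanges between a subject $s$ in cell $(i',j)$ and a subject $s'$ in cell $(i,l)$ gives
$$\frac{P(\mathbf t+\mathbf b)}{P(\mathbf t)}=\frac{t_{i'j}\,t_{il}}{(t_{ij}+1)(t_{i'l}+1)}\ \mathbb E\big[\Gamma^{u_s-u_{s'}}\mid\mathbf N=\mathbf t\big],$$
where $s,s'$ are drawn uniformly from their cells. On $\mathcal B_{3\varepsilon}$ this ratio lies in $[1/C,C]$, with $C$ independent of $\varepsilon$.

For a flat move, columns $j$ and $l$ of $\mathbf m^*$ are proportional, and each of these columns has at most $\varepsilon N$ subjects with $u=0$. The ratio is then $1+O(\varepsilon)$.

Given any integer $M$, we can therefore choose $\varepsilon$ so that the following hold on $\mathcal B_{3\varepsilon}$:

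- A steep move raises $T$ by at least $\Delta$.
- A flat move changes $T$ by at most $\Delta/(2M)$ and multiplies $P$ by at least $2^{-1/M}$.

**Step 2. Downward crossings are rare.** Fix a steep move $\mathbf b^*$, with indices $i,i',l$ such that $\kappa_l^*=0$. Its upward crossings are
$$\mathcal U=\{\mathbf t\in\mathcal B_{2\varepsilon}:T(\mathbf t)<c\le T(\mathbf t+\mathbf b^*)\}.$$
The downward crossings of a move $\mathbf b$ are
$$\mathcal D_{\mathbf b}=\{\mathbf t\in\mathcal B_\varepsilon:T(\mathbf t)\ge c>T(\mathbf t+\mathbf b)\}.$$
For steep moves, $\mathcal D_{\mathbf b}$ is empty.

Let $\mathbf b$ be flat. Since $T$ is convex, each line in direction $\mathbf b$ meets $\mathcal D_{\mathbf b}$ at most once. So the tables $\mathbf t'=\mathbf t+a\mathbf b$, for $\mathbf t\in\mathcal D_{\mathbf b}$ and $a=0,\dots,M-1$, are distinct. Each satisfies $P(\mathbf t')\ge P(\mathbf t)/2$ and $|T(\mathbf t')-c|\le\Delta/2$.

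If $T(\mathbf t')<c$, then $\mathbf t'\in\mathcal U$. Otherwise $\mathbf t'-\mathbf b^*\in\mathcal U$. Hence
$$P(\mathcal D_{\mathbf b})\le\frac{2(1+C)}{M}\,P(\mathcal U). \tag{10}$$

**Step 3. Upward crossings are not too rare.** The map $\mathbf m$ is Lipschitz. By (2), some table $\mathbf t_0$ within $O(\zeta N)$ of $N\mathbf m^*$ has $P(\mathbf t_0)\ge\frac12(N+1)^{-IJ}$. It satisfies $|T(\mathbf t_0)-c|=O(\zeta N)$.

From $\mathbf t_0$, at most $O(\zeta N)$ steps along $\mathbf b^*$ or $-\mathbf b^*$ reach $\mathcal U$. The path stays in $\mathcal B_{2\varepsilon}$ if $\zeta/\varepsilon$ is small enough, and each step costs at most a factor $C$ in probability. One more step reaches $\{T\ge c\}$. So both $P(\mathcal U)$ and $\alpha(\mathbf k,c)$ are at least $e^{-C_1\zeta N}$, with $C_1$ independent of $\zeta$ and $\varepsilon$. This proves (a).

For small $\zeta/\varepsilon$, (2) also gives $P(\mathcal B_\varepsilon^c)\le e^{-N\varepsilon^2/4}$.

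**Step 4. Comparing the two confounders.** Let $s$ have $r_s=j$ and $u_s=0$. Setting $u_s=1$ multiplies the weight of each assignment with $Y_s=1$ by $\Gamma$. Put $\psi=\mathbb 1\{T\ge c\}$. It suffices to show that
$$\Lambda=\mathbb P_{\mathbf k}(Y_s=0)\,\{\mathbb E_{\mathbf k}[\psi\mid Y_s=1]-\mathbb E_{\mathbf k}[\psi\mid Y_s=0]\}>0.$$
By Lemma 3,
$$\Lambda=\sum_{\mathbf t}\sum_{\mathbf b}P(\mathbf t)\,\beta(\mathbf t,\mathbf b)\,\{\psi(\mathbf t+\mathbf b)-\psi(\mathbf t)\}.$$
Here $\beta(\mathbf t,\mathbf b)$ is the probability, given $\mathbf N=\mathbf t$, that $Y_s=0$ and the exchange makes the move $\mathbf b$. Exchanges within column $j$ contribute nothing, and $\sum_{\mathbf b}\beta(\mathbf t,\mathbf b)\le1$.

Exchanging two subjects within column $j$ changes the weight of an assignment by at most a factor $\Gamma$. So $\mathbb P_{\mathbf k}(Z_s=i'\mid\mathbf N=\mathbf t)\ge t_{i'j}/(\Gamma N)$. For the move $\mathbf b^*$, at least $t_{il}-\varepsilon N$ subjects in cell $(i,l)$ have $u=0$, and $V\ge t_{i'j}-\varepsilon N$. Lemma 3 now gives, for $\mathbf t\in\mathcal B_{2\varepsilon}$,
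$$\beta(\mathbf t,\mathbf b^*)\ge\frac{t_{i'j}\,(t_{il}-\varepsilon N)(t_{i'j}-\varepsilon N)(N-n)}{\Gamma^2nN^3}\ge\beta_0>0,$$
where $\beta_0$ does not depend on $M$ or $\varepsilon$. There are fewer than $I^2J$ moves, so (10) yields
$$\Lambda\ge\Big\{\beta_0-\frac{2I^2J(1+C)}{M}\Big\}P(\mathcal U)-e^{-N\varepsilon^2/4}.$$
Choose $M$ so that the factor in braces is at least $\beta_0/2$. Next choose $\varepsilon$ as in Step 1. Finally, choose $\varepsilon_0$ small enough for Step 3 and such that $C_1\varepsilon_0<\varepsilon^2/4$. Then $\Lambda>0$ for large $N$. ∎

### C.3 Proof of Theorem 1

Lemma 2 gives $\mathcal F\subseteq\mathcal E$.

Cover the compact set $\mathcal M$ by finitely many open balls, each centered in $\mathcal M$ with the radius $\varepsilon_0$ given by Lemma 4. Outside their union, $D\le D^*-3\varepsilon_1$ for some $\varepsilon_1>0$. Let $\mathbf k^\circ\in\mathcal F$ be obtained by rounding one of the centers, and let $C_1$ be the constant for that center. Choose $\zeta>0$ below $\varepsilon_1$, below every radius, and such that $C_1\zeta<\eta(\varepsilon_1)$.

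Suppose $|c/N-D^*|\le\zeta$. If $\boldsymbol\kappa(\mathbf k)$ lies outside the union, then (2) and Lemma 4(a) give
$$\alpha(\mathbf k,c)\le e^{-\eta(\varepsilon_1)N}<\alpha(\mathbf k^\circ,c).$$
So every maximizer lies in one of the balls. By Lemma 4(b) and (c), it belongs to $\mathcal F$. Thus $\bar p_{\mathcal F}(c)=\bar p(c)$.

If $c/N>D^*+\zeta$, then (2) gives $\bar p(c)\le e^{-\eta(\zeta/2)N}$. If $c/N<D^*-\zeta$, then (2) gives $\alpha(\mathbf k^\circ,c)\ge1-e^{-\eta(\zeta/2)N}$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

**Step 1. A fractional confounder beats every vertex.** Take $\pi=1/2$ and $\boldsymbol\omega=(\frac13,\frac13,\frac13)$. Then $\theta_*=0$, and each $\theta_S$ equals $\pm h$, where $\tanh h=1/3$. So every vertex has value $e^{-2\tau(h)}$. By (5), $\boldsymbol\kappa=(1,\frac12,0)$ has value $\frac23e^{-2\tau(0)}$.

By the equivalence of (8) and (9), the second value is larger exactly when $\sigma<H(1/3)$, that is, when $\Gamma>\Gamma^*$. For $J>3$, add columns of small positive weight; the strict inequality persists by continuity. Part (i) now follows from (2), with $c_N/N$ fixed strictly between $D^*$ and the best vertex value.

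**Step 2. Each candidate is nearly optimal for few values of $\pi$.** From here on, compute $D$ and $D^*$ with the sample column proportions, and regard $\pi$ as a variable. Call $\boldsymbol\kappa$ *$\varepsilon$-optimal at $\pi$* if $D(\boldsymbol\kappa)\ge D^*-\varepsilon$.

In the limiting problem of Step 1, each maximizer has exactly one fractional coordinate. By compactness, that coordinate is bounded away from $0$ and $1$. Take a small interval $\Pi\subseteq[\frac13,\frac23]$ around $1/2$, a small $\varepsilon$ and a large $N$. By continuity, any $\boldsymbol\kappa$ that is $\varepsilon$-optimal at some $\pi\in\Pi$ is close to one of these maximizers. It therefore determines the index $j$ of the fractional coordinate.

The coordinate $\kappa_j$ can move in both directions, and $D$ has bounded second derivatives. Hence $|\partial D/\partial\kappa_j|=O(\sqrt\varepsilon)$ at every $\pi\in\Pi$ at which $\boldsymbol\kappa$ is $\varepsilon$-optimal.

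With $v_0,v_1$ as in Appendix B.3 and $y_l=\kappa_lv_1+(1-\kappa_l)v_0$, differentiation gives
$$\frac{\partial D}{\partial\kappa_j}=\frac{2\omega_j(q_1-q_0)^2v_0}{\pi(1-\pi)\sum_l\omega_ly_l}\Big\{\sum_l\omega_l(1-\kappa_l)(\kappa_j-\kappa_l)-\frac{v_1}{v_0}\sum_l\omega_l\kappa_l(\kappa_l-\kappa_j)\Big\}.$$
The prefactor is bounded away from zero. The two sums in braces do not depend on $\pi$. The second sum is bounded away from zero, since it equals $a(1-\kappa_j)$ at the nearby maximizer. Moreover,
$$\frac{\partial\log(v_1/v_0)}{\partial\pi}=-\frac{2(q_1-q_0)}{\sum_l\omega_ly_l}$$
is negative and bounded away from zero. So the expression in braces increases in $\pi$ at a rate bounded below. Consequently, the set of $\pi\in\Pi$ at which a given $\boldsymbol\kappa$ is $\varepsilon$-optimal has diameter $O(\sqrt\varepsilon)$, uniformly in $\boldsymbol\kappa$ and $N$.

**Step 3. Choosing the row totals.** For each $n$ with $n/N\in\Pi$, divide $n$ and $N-n$ as evenly as possible among the rows with $\delta_i=1$ and $\delta_i=0$, respectively. Let $\varepsilon_N=C_2\sqrt{\log N/N}$. By Lemma 1, for large $C_2$ we have $|T/N-D(\boldsymbol\kappa(\mathbf k))|\le\varepsilon_N/4$ with probability tending to one, uniformly in $\mathbf k$ and $n$.

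By Step 2, the number of $n$ at which some member of $\mathcal L_N$ is $\varepsilon_N$-optimal is $O(|\mathcal L_N|N\sqrt{\varepsilon_N})=o(N)$. Choose an $n$ at which none is, and put $c_N=N(D^*-\varepsilon_N/2)$. Then $\bar p_{\mathcal L_N}(c_N)\to0$. Rounding a maximizer of $D$ loses only $O(1/N)$, so $\bar p(c_N)\to1$. ∎

### D.2 Proof of Theorem 4

**Step 1. Making the rejection region a single table.** Let $X_j=\sum_i\delta_iN_{ij}$. For an integer vector $\mathbf x$ with $0<x_j<N_{\cdot j}$, give the $j$th row with $\delta_i=1$ the total $x_j$. Give the $j$th row with $\delta_i=0$ the total $N_{\cdot j}-x_j$. Let $\mathbf t^{\mathbf x}$ be the table that places both of these rows entirely in column $j$, for every $j$.

Since $N_{ij}\le N_{i\cdot}$, Pearson's statistic is at most $N(J-1)$ and $G^2$ is at most $2\sum_jN_{\cdot j}\log(N/N_{\cdot j})$. In both cases, equality holds exactly when every row lies in a single column. In such a table, each column $l$ satisfies
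$$\sum_{j\in A}x_j+\sum_{j\in B}(N_{\cdot j}-x_j)=N_{\cdot l},$$
where $A$ and $B$ index the rows of the two types that it contains.

Call $\mathbf x$ *generic* if it satisfies no such equation with $A\ne B$. Each of these equations is nontrivial, so only $O(N^{J-1})$ vectors are not generic. If $A=B$, the hypothesis on the column totals forces $A=\{l\}$.

For generic $\mathbf x$ and $c=T(\mathbf t^{\mathbf x})$, the rejection region is therefore $\{\mathbf t^{\mathbf x}\}$. The law of $\mathbf N$ given $\mathbf X$ does not depend on $\mathbf k$. So $\mathcal L$ must contain a maximizer of $\mathbf k\mapsto\mathbb P_{\mathbf k}(\mathbf X=\mathbf x)$.

**Step 2. Proof of (i).** Let $\Gamma\to\infty$. If $\sum_jk_j\ge n$, the subjects with $Y_s=1$ become a uniform sample of size $n$ from those with $u_s=1$. So $\mathbb P_{\mathbf k}(\mathbf X=\mathbf x)\to1$ for $\mathbf k=\mathbf x$.

If $\mathbf k\ne\mathbf x$ and the limit is positive, then $x_l<k_l$ for some $l$. A sampled subject in another column can then be replaced by one in column $l$, so the limit is below one. The case $\sum_jk_j\le n$ is symmetric.

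Thus $\mathbf x$ is the unique maximizer for large $\Gamma$, and $\mathcal L$ contains every generic $\mathbf x$. Since $N_{\cdot j}\ge N/(2J)$, these vectors make up a fraction $1-O(1/N)$ of $\mathcal K$.

**Step 3. Inclusion probabilities.** We use an elementary case of the approximation of inclusion probabilities studied by Hájek (1964). Consider $M_1\ge1$ subjects with $u=1$ and $M_0\ge1$ with $u=0$. Draw a subset of fixed size with probability proportional to $\Gamma^Q$, where $Q$ counts its members with $u=1$. Let $a$ and $b$ be the inclusion probabilities for $u=1$ and $u=0$.

For $u_s=1$ and $u_{s'}=0$, we have $\mathbb P(Y_s=1,Y_{s'}=0)=\Gamma\,\mathbb P(Y_s=0,Y_{s'}=1)$ and $\operatorname{Cov}(Y_s,Y_{s'})=-\operatorname{Var}(Q)/(M_0M_1)$. Hence
$$a(1-b)-\Gamma b(1-a)=(\Gamma-1)\operatorname{Var}(Q)/(M_0M_1).$$
Newton's inequalities show that distinct inclusion indicators have nonpositive covariance. So $\operatorname{Var}(Q)\le\min(M_0,M_1)/4$. With $\Psi(b)=\Gamma b/\{1+(\Gamma-1)b\}$, we obtain
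$$0\le a-\Psi(b)\le\Gamma/(M_0+M_1). \tag{11}$$

**Step 4. Proof of (ii).** Consider the generic $\mathbf x$ with $|\operatorname{logit}(x_j/N_{\cdot j})|<\gamma/4$ for all $j$. There are order $N^J$ of them, so at least order $N^{J-1}$ share one sum $n$. Fix such an $\mathbf x$, and let $\mathbf k$ maximize $\mathbb P_{\mathbf k}(\mathbf X=\mathbf x)$.

Let $a$ and $b$ be the values of $\mathbb P_{\mathbf k}(Y_s=1)$ for $u_s=1$ and $u_s=0$. Let $a_j$ and $b_j$ be the same probabilities in column $j$, given $\mathbf X=\mathbf x$. Raising $k_j$ by one multiplies the objective by $\{1+(\Gamma-1)b_j\}/\{1+(\Gamma-1)b\}$. So $b_j\le b$ whenever $k_j<N_{\cdot j}$. Likewise, $a_j\ge a$ whenever $k_j>0$.

If $0<k_j<N_{\cdot j}$, apply (11) to the whole sample and to column $j$:
$$\Psi(b)\le a\le a_j\le\Psi(b_j)+\Gamma/N_{\cdot j}\le\Psi(b)+\Gamma/N_{\cdot j}.$$
Since $\Psi'\ge1/\Gamma$, both $|a_j-a|$ and $|b_j-b|$ are at most $\Gamma^2/N_{\cdot j}$. Hence $|x_j-\mathbb E_{\mathbf k}X_j|\le\Gamma^2$.

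If $k_j=N_{\cdot j}$, then $x_j/N_{\cdot j}\ge a$. If $k_l=0$, then $x_l/N_{\cdot l}\le b$. Both cannot occur, because $a\ge\Psi(b)$ would then make two of the logits differ by at least $\gamma$. So the remaining differences $x_j-\mathbb E_{\mathbf k}X_j$ have a common sign. All $J$ differences sum to zero, which gives $\|\mathbf x-\mathbb E_{\mathbf k}\mathbf X\|\le J\Gamma^2$.

For fixed $n$, the vector $\mathbb E_{\mathbf k}\mathbf X$ does not depend on $\mathbf x$. Each $\mathbf k$ is therefore a maximizer for at most $(2J\Gamma^2+1)^J$ of our vectors, and (ii) follows. ∎
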